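# Bootstrap Clustering and the Meaning of a Long Bar

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlsson and Mémoli proposed testing a clustering by looking for long *compatible families* of clusters in a sequence of bootstrap samples, with the zigzag barcode as a computable substitute. We ask whether long bars imply long families. They do not: with probability close to one, there can be a bar of any prescribed length and no family longer than eight. For every functorial scheme, however, a bar that is likely to cross $N$ samples of size $n$ guarantees families of any fixed length in samples of size $n^{1+O(1/\log N)}$, and this exponent is optimal up to the implied constant. For single linkage a polylogarithmic factor suffices to give families of length $N/2$. Without enlarging the samples, the guaranteed length is of order exactly $\log N$.

*Keywords:* clustering, functoriality, bootstrap, zigzag persistence, oriented percolation.

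## 1. Introduction

Resampling is one of the few general ways of deciding whether a cluster is real. In [CM08, §6], Carlsson and Mémoli observe that when a clustering scheme respects inclusions, the clusters of independent samples $S_1,\dots,S_N$ can be matched through the unions $S_\nu\cup S_{\nu+1}$. A cluster that can be followed from each sample to the next forms a *compatible family*, and the length of the family is their measure of significance. Since such families are awkward to describe, they pass to vector spaces and use the resulting barcode. This idea developed into zigzag persistence [CdS10] and topological bootstrapping [TC11].

The substitution raises a question: *does a long bar mean that there is a long compatible family?*

A bar gives a consistent sequence of nonzero vectors [CdS10, Caution 2.9], but these may be signed combinations of clusters. Kim and Mémoli [KM21] describe the barcode through the connected components of the associated Reeb graph, and a component need not contain a monotone path. These facts concern a single diagram. The bootstrap diagram is built from independent samples, so one might expect that it cannot systematically favour chains that double back. We know of no earlier quantitative comparison in this setting. Our answer has two parts.

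**Oversampling:** A chain that doubles back can use the same fortunate draws many times, whereas a compatible family must be renewed in every sample. Larger samples compensate for this. We determine the necessary power of the sample size, up to a constant factor in the excess exponent, for the whole class of schemes allowed in [CM08, §6].

**Excisiveness:** A scheme is *excisive* [CM13] if each of its clusters remains a single cluster when the other points are removed. For such schemes a shortest chain cannot rely on the same draw in distant places. It can then be straightened at a much smaller cost.

Suppose that $N$ samples of size $n$ produce a bar of length $N$ with probability at least $1/2$. We prove the following.

(a) For every functorial scheme, with $h=\lfloor\log_7N\rfloor\geq1$, samples of size $O(7^hn^{1+1/h}\log\ell)$ are likely to contain a family of length $\ell$. Here $\ell$ may be far larger than $N$.

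(b) For one simple scheme and suitable data, samples of size $n^{1+c/\log N}$ contain no family longer than $O(\log N)$. For other data, samples of size $n^{1+c/N}$ contain none longer than $8$.

(c) For single linkage, samples of size $O(n\log^2N)$ are likely to contain a family of length $N/2$. A similar bound holds for every excisive scheme.

(d) For single linkage, samples of the original size are likely to contain a family of length $c\log N$. This is optimal, even when the data are pure noise.

Section 2 sets up the two notions of length. Section 3 proves (a)–(c), Section 4 proves (d), and Section 5 discusses what remains open.

## 2. Bars and compatible families

We follow the terminology of [CM08]. A *clustering scheme* assigns a partition to every finite metric space $S$. We write $\mathcal B(S)$ for its set of blocks, and $x\sim_Sy$ when $x$ and $y$ lie in the same block. The scheme is *I-functorial* if isometric embeddings carry blocks into blocks. In particular,

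$$x\sim_Sy\ \text{ and }\ S\subseteq T\quad\Longrightarrow\quad x\sim_Ty. \tag{1}$$

All schemes below are I-functorial.

Fix a finite metric space $X$. A *sample of size $n$* is a list of $n$ independent uniform draws from $X$, treated as a set when it is clustered. Given independent samples $S_1,\dots,S_N$ with $N\ge2$, put $U_\nu=S_\nu\cup S_{\nu+1}$. By (1) there is a zigzag of sets

$$\mathcal B(S_1)\to\mathcal B(U_1)\leftarrow\mathcal B(S_2)\to\cdots\leftarrow\mathcal B(S_N).$$

Its linearization over a field is a direct sum of interval modules, by Gabriel's theorem (see [CdS10]). These intervals are the *bars*.

**Definition 2.1.** A *compatible family of length $t-s+1$* is a sequence of clusters of $S_s,\dots,S_t$ with representatives $x_\nu\in S_\nu$ such that $x_\nu\sim_{U_\nu}x_{\nu+1}$ for $s\le\nu<t$. The *length* of a bar is the number of samples it covers. For $N$ samples of size $n$, let

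$$\beta_N(n)=\mathbb P(\text{there is a bar of length }N),\qquad \gamma_N(n)=\mathbb P(\text{there is a compatible family of length }N).$$

A *site* is a pair $(x,\nu)$, and $\nu$ is its *layer*. The site is *occupied* if $x\in S_\nu$. Two occupied sites are *linked* if, for some $\nu$, their layers lie in $\{\nu,\nu+1\}$ and their points lie in the same cluster of $U_\nu$. A *crossing* is a path of linked sites from layer $1$ to layer $N$. The next lemma is a special case of the description in [KM21].

**Lemma 2.1.** *There is a bar of length $N$ if and only if there is a crossing.*

*Proof.* The colimit of the linearized zigzag has one basis vector for each component of the graph of linked sites. The images of the first and last vector spaces in the colimit therefore intersect nontrivially exactly when there is a crossing. The dimension of this intersection is additive under direct sums. It is $1$ for the full interval module and $0$ for all the others. ∎

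Thus $\gamma_N(n)\le\beta_N(n)$. Interval decompositions restrict to sub-zigzags, so the lemma also describes shorter bars.

**Example 2.1.** Use single linkage at threshold $1$ on $\{0,\dots,8\}\subset\mathbb R$, with samples

$$\{0\},\quad\{1,5\},\quad\{2,4,6\},\quad\{3,7\},\quad\{8\}.$$

The path $0,1,\dots,8$ is a crossing, so there is a bar of length $5$. A family that starts at $0$ must continue through $1,2,3$, and there it stops.

**Definition 2.2.** Call a nonempty set *connected* if the scheme, applied to that set alone, returns one block. The scheme is *excisive* if all its blocks are connected. It has *order at most $m$*, where $m\geq2$, if $x\sim_Sy$ implies that $x$ and $y$ are joined by a chain of overlapping connected subsets of $S$, each with at most $m$ points.

**Example 2.2.** Single linkage at a fixed threshold has order at most $2$. The scheme of [CM08, §4.3], which dissolves single linkage clusters with fewer than $m$ points, has order at most $m$ at each threshold.

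**Example 2.3.** Join distinct points $x,y\in S$ if $d(x,y)\le3$ and some third point of $S$ is within distance $2$ of both. Let $C_\triangle$ return the components of this graph. It is a shared-neighbour rule in the spirit of [JP73]. It is functorial for all injective distance non-increasing maps, that is, over the category $\underline{\mathcal M}^{mon}$ of [CM08]. It is not excisive, because the third point need not join the cluster.

## 3. Results

We begin with arbitrary I-functorial schemes. We then show that the bound obtained cannot be essentially improved, even over $\underline{\mathcal M}^{mon}$. Finally we improve it for excisive schemes. Throughout, $0<\delta\le1/2$, and logarithms without a subscript are natural.

### 3.1. I-functorial schemes: an existence theorem

**Theorem 3.1.** *Let $h\ge1$ be an integer and suppose that $\beta_{7^h}(n)\ge1/2$. Then, for every $\ell\ge2$,*

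$$n'\ \ge\ 60\cdot7^h\,n^{1+1/h}\log(\ell/\delta)\quad\Longrightarrow\quad\gamma_\ell(n')\ge1-\delta.$$

The bound depends neither on the scheme nor on the data. The idea is to look at a point together with the samples around it, at $h$ nested scales. If no such configuration can be renewed indefinitely, then some point of a crossing must be lucky at every scale, which is improbable.

*Proof.* Put $N=7^h$, $L_j=7^j$ and $\varepsilon=(4nN)^{-1/h}$. Extend the independent samples $S_\nu$ to all $\nu\in\mathbb Z$.

For $0\le j<h$ we make three definitions.

- A *$j$-frame* is a pair $(\sigma,x)$, where $\sigma$ is a list of $2L_j+1$ samples of size $n$ and $x$ is a point of the middle sample.
- An *extension* of the frame is a list $\hat\sigma$ of $2L_{j+1}+1$ samples whose middle block is $\sigma$. In a *random extension* the new samples are drawn independently.
- A *successor* of the frame in $\hat\sigma$ is a $j$-frame $(\sigma',x')$ such that $\sigma'$ is a block of consecutive new entries of $\hat\sigma$, and $x,x'$ lie in the same cluster of the union of all entries of $\hat\sigma$.

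Let $G_j^0$ be the set of all $j$-frames. Let $G_j^{r+1}$ consist of those frames that have a successor in $G_j^r$ with probability at least $\varepsilon$ in a random extension. By induction, $G_j^{r+1}\subseteq G_j^r$. The *rank* of a frame is the supremum of the $r$ for which it belongs to $G_j^r$.

There are finitely many frames, so the sets $G_j^r$ stabilize. Hence a frame of infinite rank has a successor of infinite rank with probability at least $\varepsilon$.

An occupied site $(x,\nu)$ determines a $j$-frame, formed from the samples within $L_j$ layers of $\nu$. The samples within $L_{j+1}$ layers form an extension of it. Call the site *lucky at scale $j$* if its frame has finite rank $r$ and has a successor of rank at least $r$ in this extension.

**Claim 1.** *With probability at least $3/4$, no site in layers $1,\dots,N$ is lucky at all $h$ scales.*

Fix the $i$th draw of $S_\nu$. Its luck at scale $j$ is determined by the samples within $L_{j+1}$ layers of $\nu$. Given the samples within $L_j$ layers, this event has probability less than $\varepsilon$, since a frame of rank $r$ is not in $G_j^{r+1}$. So the draw is lucky at all scales with probability at most $\varepsilon^h$. There are $nN$ draws, and $nN\varepsilon^h=1/4$.

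**Claim 2.** *If there is a crossing and all frames of its sites have finite rank, then one of its sites is lucky at all scales.*

We construct subpaths $P_h\supseteq\dots\supseteq P_0$ such that $P_j$ visits at least $L_j$ layers and all its sites are lucky at scales $j,\dots,h-1$. Let $P_h$ be the crossing.

Given $P_{j+1}$, take a subpath $Q$ that visits exactly $6L_j$ layers. Let $y$ be a site of $Q$ whose $j$-frame has the largest rank. At most $4L_j+1$ layers are within $2L_j$ of the layer of $y$. So at least $L_j$ of the remaining layers of $Q$ lie on one side of it. Let $P_j$ be a subpath of $Q$ that visits exactly the remaining layers on that side.

Consider a site $x$ of $P_j$. The layers of the $j$-frame of $y$ are disjoint from those of the $j$-frame of $x$, and lie within $7L_j=L_{j+1}$ of $x$. Every sample used by a link of $Q$ also lies within $L_{j+1}$ layers of $x$. By (1), the frame of $y$ is a successor of the frame of $x$. Its rank is at least as large, so $x$ is lucky at scale $j$. This completes the construction, and any site of $P_0$ proves the claim.

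The frames of sites in layers $1,\dots,N$ involve at most $2N$ samples. By the hypothesis and the two claims, a list of $2N$ independent samples contains a frame of infinite rank with probability at least $1/4\ge\varepsilon$.

Now let $T_1,\dots,T_\ell$ be samples of size $n'$, and put

$$R=\lceil\varepsilon^{-1}\log(\ell/\delta)\rceil\le29\,n^{1/h}\log(\ell/\delta).$$

Each $T_i$ contains $R$ independent batches of $2N$ samples of size $n$. Except with probability $(1-\varepsilon)^R\le\delta/\ell$, some batch of $T_1$ contains a frame $(\sigma_1,x_1)$ of infinite rank.

Suppose we have found such a frame $(\sigma_i,x_i)$ in $T_i$. Each batch of $T_{i+1}$ supplies a random extension of it. Except with probability $\delta/\ell$, one of these contains a successor $(\sigma_{i+1},x_{i+1})$ of infinite rank. This successor lies entirely in $T_{i+1}$, and $x_i\sim_{T_i\cup T_{i+1}}x_{i+1}$ by (1). The points $x_1,\dots,x_\ell$ represent a compatible family. ∎

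**Remark 3.1.** Take $h=\lceil\sqrt{\log n}\,\rceil$. A bar of length $7^h$ then guarantees families of length $\ell$ after the samples are enlarged by a factor $O(e^{3\sqrt{\log n}}\log\ell)$.

### 3.2. Functoriality over $\underline{\mathcal M}^{mon}$: the exponent is optimal

**Theorem 3.2.** *Fix $N\ge2$ and put $h=\lceil\log_2N\rceil$. Let $(\kappa,g)$ be either of the pairs*

$$\Big(\frac1{3N},\ 8\Big),\qquad\Big(\frac1{3h+6},\ 16h\Big).$$

*There are finite metric spaces $X_n$ with the following property for the scheme $C_\triangle$. With probability tending to $1$ as $n\to\infty$, uniformly over $n\le n'\le n^{1+\kappa}$, the zigzag of $N$ samples of size $n'$ has a bar of length $N$ and no compatible family longer than $g$.*

We first reduce the theorem to a problem about graphs. Let $H$ be a graph whose vertices $v$ carry labels $\lambda(v)$ from a finite set $Z$.

**Definition 3.1.** The graph $H$ is *$N$-complete* if, for every $(z_1,\dots,z_N)\in Z^N$, it contains a walk with labels $z_{\omega_0},\dots,z_{\omega_k}$, where $\omega$ is a walk from $1$ to $N$ in $\{1,\dots,N\}$ with steps $\pm1$.

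Given $T:Z\to\mathbb Z$, a walk $v_1,\dots,v_r$ in $H$, with pauses allowed, has *heights* $\tau_i=T(\lambda(v_i))$. It is *ascending* if

$$\tau_{i+1}\le\tau_i+2\ \text{ for all }i,\qquad\tau_j\ge\tau_i-1\ \text{ for all }i<j.$$

The *rise* of $H$ is the supremum of $\tau_r-\tau_1$ over all $T$ and all ascending walks.

**Proposition 3.1.** *Fix $N$, $\rho$ and $p\ge1$. Suppose that for every $M$ there is an $N$-complete graph with $M$ labels, $O(M^p)$ vertices and edges, and rise at most $\rho$. Then the conclusion of Theorem 3.2 holds with $\kappa=1/(3p)$ and $g=\rho+3$.*

*Proof.* Take $M=\lfloor n^{3/(4p)}\rfloor$. The space $X_n$ has at least $n^5$ points, divided into *bins*: one for each label, each vertex and each edge. The label bins have equal sizes and together form a fraction $\lceil\log n\rceil/n$ of the space. The other bins share the remainder equally. The distance between distinct points is

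- $2$, between the bin of a label $z$ and the bin of a vertex labelled $z$, or of an edge with an endpoint labelled $z$;
- $3$, between the bin of a vertex and the bin of an incident edge;
- $4$, in all other cases.

This is a metric. The graph of pairs at distance $2$ is bipartite, so no such pair is ever joined. A point in the bin of $v$ is joined to a point in the bin of an incident edge exactly when a point in the bin of $\lambda(v)$ is present. There are no other joins.

With probability tending to $1$, the following all hold.

1. No point is drawn twice, since $(Nn')^2/n^5\to0$.
2. Every sample meets every vertex bin and every edge bin, since there are $O(n^{3/4})$ of them.
3. Every sample meets some label bin. This fails with probability at most $N/n$.
4. No label bin is drawn from twice. This fails with probability $O(n^{2/(3p)}\log^2n/M)\to0$.

Choose a label $z_\nu$ met by $S_\nu$ for each $\nu$, and take the walk given by $N$-completeness. Represent its $i$th vertex by a point of $S_{\omega_i}$. Consecutive representatives are joined through an edge bin in $S_{\omega_i}\cup S_{\omega_{i+1}}$. This gives a crossing.

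Now let $x_s,\dots,x_t$ represent a compatible family with $t>s$. By (1) in the list, $x_\nu\ne x_{\nu+1}$, so these points are connected by a nonempty chain of joins in $U_\nu$. Concatenate the chains. The $i$th join involves a vertex $v_i$ of $H$ and takes place in some $U_{\nu_i}$, where $\nu_i$ increases from $s$ to $t-1$ in steps of $0$ or $1$. Consecutive joins share a point, so $v_i$ and $v_{i+1}$ are equal or adjacent.

Let $T(z)$ be the index of the sample that meets the bin of $z$, or $0$ if there is none. Then $\tau_i\in\{\nu_i,\nu_i+1\}$, so the walk is ascending. Hence $(t-1)-(s+1)\le\rho$, which gives $t-s+1\le\rho+3$. ∎

*Proof of Theorem 3.2.* We give one graph for each pair $(\kappa,g)$.

**The first graph.** We use the crooked walks familiar from the construction of the pseudo-arc [Bin48]. For $|s-t|\le2$, let $W(s,t)$ be the monotone walk from $s$ to $t$ in $\mathbb Z$. For $t-s\ge3$, let $W(s,t)$ be the concatenation

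$$W(s,t-1)\ \ W(t-1,s+1)\ \ W(s+1,t),$$

and let $W(t,s)$ be its reversal.

Each such walk $\omega$ has the following property: for all positions $i\le j$, there are positions $i\le j'\le i'\le j$ with

$$|\omega_{j'}-\omega_j|\le1,\qquad|\omega_{i'}-\omega_i|\le1. \tag{2}$$

This is clear if $|s-t|\le2$ or $\omega_i=\omega_j$. Otherwise shrink $[i,j]$, keeping its end values, until all interior values lie strictly between the end values. If $[i,j]$ lies in one of the three pieces, use induction. If not, its interior contains a junction of pieces. The first junction has value $t-1$ and forces $\omega_j=t$. The second has value $s+1$ and forces $\omega_i=s$. Either conclusion puts the other junction in the interior too. Then the two junctions serve as $j'$ and $i'$.

Put $\omega=W(1,N)$. Let $H$ be the disjoint union, over $(z_1,\dots,z_N)\in Z^N$, of paths labelled $z_{\omega_0},z_{\omega_1},\dots$. It is $N$-complete and has size $O(M^N)$.

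An ascending walk from position $i$ to position $j$ traverses every edge between them. So $|T(z_k)-T(z_{k+1})|\le2$ whenever $\omega$ takes both values $k$ and $k+1$ between these positions. Property (2) is invariant under reversal, so in either direction the walk meets $j'$ no later than $i'$. Writing $\tau(\cdot)$ for the height of a position, we get

$$\tau(j)\le\tau(j')+2\le\tau(i')+3\le\tau(i)+5.$$

Proposition 3.1 applies with $p=N$ and $\rho=5$.

**The second graph.** A vertex of the first graph records $N$ labels. A vertex of the second will record only $h+2$.

For $a,b\in Z$ we define graphs $H_j(a,b)$ with two *terminals*, labelled $a$ and $b$. The graph $H_0(a,b)$ is one edge. To build $H_j(a,b)$, form for each $c\in Z$ a string of seven *nodes* labelled

$$a,\ c,\ b,\ c,\ a,\ c,\ b,$$

and join consecutive nodes by a copy of the graph $H_{j-1}$ with those terminal labels. Then identify the first nodes of the $M$ strings, and likewise the last nodes. These two nodes are the terminals.

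Let $H$ be the disjoint union of all the $H_h(a,b)$. It has $M^2(6M)^h$ edges. It is $(2^h+1)$-complete: choose $c$ to be the middle label of the given sequence, and apply induction to the two halves and their reversals. Stopping the walk when $\omega$ first reaches $N$ shows that it is $N$-complete.

We bound the rise in three steps.

First, if an ascending walk passes through a copy of $H_j(a,b)$ from one terminal to the other, then $|T(a)-T(b)|\le2$. For $j=0$ this is immediate. For $j\ge1$ the walk meets the labels $a,b,a$ or $b,a,b$ in that order, so $|T(a)-T(b)|\le1$.

Second, suppose an ascending walk stays in a copy of $H_j(a,b)$ with $j\ge1$. Then the heights of the nodes of this copy that it visits differ by at most $8$. Indeed, join two labels whenever the walk traverses a constituent copy of $H_{j-1}$ with those terminal labels. The resulting graph is connected and each of its edges meets $\{a,b\}$, so its diameter is at most $4$. Now apply the first step.

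Third, suppose an ascending walk stays in a copy of $H_j$ and has one end at a terminal. Its end heights differ by at most $8j+2$. This follows by induction, because the part before its first node, or after its last node, lies in one copy of $H_{j-1}$ and has an end at a terminal of that copy.

An arbitrary ascending walk in a copy of $H_j$ either stays in one copy of $H_{j-1}$ or visits a node. In the second case its end heights differ by at most $2(8(j-1)+2)+8=16j-4$. So $H$ has rise at most $16h-4$, and Proposition 3.1 applies with $p=h+2$. ∎

The two theorems can be stated together. Let $\alpha(N)$ be the infimum of the $\kappa>0$ with the following property: for every I-functorial scheme and every sequence of spaces $X_n$ with $\beta_N(n)\ge1/2$ for large $n$, one has $\gamma_N(\lfloor n^{1+\kappa}\rfloor)\to1$.

**Corollary 3.1.** *For $N\ge128$,*

$$\frac1{3\lceil\log_2N\rceil+6}\ \le\ \alpha(N)\ \le\ \frac1{\lfloor\log_7N\rfloor}.$$

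*Proof.* The upper bound follows from Theorem 3.1, because $\beta_N(n)$ is non-increasing in $N$. The lower bound follows from Theorem 3.2, because $N>16\lceil\log_2N\rceil$. ∎

### 3.3. Excisive schemes

The examples above depend on points that cause a merge without taking part in it. Excisiveness removes this dependence, and the power of $n$ disappears with it.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. If the scheme has order at most $m$ and $\beta_N(n)\ge1/2$, where $N\geq3$, then*

$$n'\ge Cn\,\log N\,\log(mN)\,\log(1/\delta)\quad\Longrightarrow\quad\gamma_{\lceil N/2\rceil}(n')\ge1-\delta.$$

*If the factor $\log N$ is replaced by $N$, then $\gamma_N(n')\ge1-\delta$. Both statements hold for every excisive scheme with $m=2n$.*

We will use the condition on the order only for the sets $U_\nu$. These have at most $2n$ points, which accounts for the last sentence of the theorem.

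**Straightening a crossing.** A *cell* is a set of at most $m$ occupied sites, lying in two consecutive layers, whose points form a connected set. Call two sites *adjacent* if they share a cell. Linked sites are joined by a path of adjacent sites, by Definition 2.2 and because occupied sites $(x,\nu)$ and $(x,\nu+1)$ are adjacent.

When there is a crossing, choose by a fixed rule a shortest path $s_0,s_1,\dots$ of adjacent sites from layer $1$ to layer $N$. It has at least $N-1$ steps. Choose cells $M_i\ni s_{i-1},s_i$, and put

$$\Gamma=M_1\cup\dots\cup M_{N-1}.$$

The *depth* $D(s)$ of a site is its distance from $s_0$ in the adjacency graph. Then $D(s_i)=i$, and the sites of $M_i$ have depth $i-1$ or $i$. Consequently:

**(A)** $|\Gamma|\le mN$, and $\Gamma$ has at most $2m$ sites of each depth. A site of $\Gamma$ of depth $i$ is within one layer of $s_i$.

Let $f:\{0,\dots,N-1\}\to\mathbb Z$ have $f(0)=1$ and increments $0$ or $1$. Define

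$$\Gamma_f=\{(x,f(D(x,\nu))):(x,\nu)\in\Gamma\}.$$

**(B)** Any samples $T_1,T_2,\dots$ in which all sites of $\Gamma_f$ are occupied have a compatible family running from $T_1$ to $T_{f(N-1)}$.

Indeed, the points of $M_i$ lie in $T_{f(i-1)}\cup T_{f(i)}$. By (1), the points of $s_{i-1}$ and $s_i$ lie in one cluster of this set.

Put $q=n/|X|$. Any $k$ given sites are all occupied with probability at most $q^k$. Therefore:

**(C)** If $E$ is an event that implies a crossing, then $\mathbb P(F\subseteq\Gamma\mid E)\le q^{|F|}/\mathbb P(E)$ for every set $F$ of sites.

A bound like (C) says that a random set is *spread*, in the sense used in [FKNP21]. We exploit it through the theorem of Park and Pham [PP24], in the following form. There is an absolute constant $K$ such that the following holds for every nontrivial increasing family $\mathcal F$ whose minimal members have at most $w\geq2$ elements. Suppose $\sum_{G\in\mathcal G}p^{|G|}>1/2$ whenever every member of $\mathcal F$ contains a member of $\mathcal G$. Then a binomial random set of density $Kp\log w$, if this is at most $1$, lies in $\mathcal F$ with probability at least $1/2$.

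**Lemma 3.1.** *Let $\Lambda$ be a random nonempty set of at most $w$ sites in layers $1,\dots,N$, where $w\ge N$. Suppose that, for some $k\ge1$, $\mathbb P(F\subseteq\Lambda)\le(k/|X|)^{|F|}$ for all $F$. Then $N$ independent samples of size $O(k\log w\log(1/\delta))$ occupy some possible value of $\Lambda$ with probability at least $1-\delta$.*

*Proof.* Replace each site by $R$ copies, with $R$ large, and lift $\Lambda$ by choosing copies independently and uniformly. The lift contains a given set $G$ with probability at most $p^{|G|}$, where $p=k/(R|X|)$. If every possible lift contains a member of $\mathcal G$, then $\sum_{G\in\mathcal G}p^{|G|}\ge1$. So a binomial set of density $p'=Kp\log w\le1/2$ contains a lift with probability at least $1/2$.

The projection of this set contains each site independently with probability

$$1-(1-p')^R\le1-e^{-\mu/|X|},\qquad\mu=2Kk\log w.$$

It is therefore dominated by the set of sites occupied by samples of independent Poisson$(\mu)$ sizes. By the exponential Markov inequality, all $N$ sizes are at most $2\mu+\log4N$ with probability at least $3/4$. Thus samples of size $O(k\log w)$ succeed with probability at least $1/4$. Take the union of $O(\log(1/\delta))$ independent attempts. ∎

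*Proof of Theorem 3.3.* Condition on the existence of a crossing. For $f(i)=i+1$, each site of $\Gamma_f$ has at most $N$ possible preimages. So (C) gives $\mathbb P(F\subseteq\Gamma_f)\le(2Nq)^{|F|}$. The statement about $\gamma_N$ follows from Lemma 3.1 and (B).

To replace $N$ by $\log N$, we take $f$ to be an *unpredictable path*. This idea is due to Benjamini, Pemantle and Peres [BPP98], and the following construction adapts one of Häggström and Mossel [HM98]. Put $J=\lceil\log_2N\rceil$. Let the variables $\xi_{r,u}$ be uniform on $[0,1]$, independent of each other and of $\Gamma$. Set

$$V(i)=\sum_{u=0}^{i-1}\Big(\frac12+\frac1{2J}\sum_{r=0}^{J-1}\xi_{r,\lfloor u/2^r\rfloor}\Big),\qquad f(i)=1+\lfloor V(i)\rfloor.$$

The increments of $V$ lie in $[1/2,1]$. So $f$ has increments $0$ or $1$, and $f(N-1)\ge\lceil N/2\rceil$.

**Claim.** *For every set $F$ of sites, $\mathbb P(F\subseteq\Gamma_f)\le(352Jq)^{|F|}$.*

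Write $F=\{(x_1,\phi_1),\dots,(x_k,\phi_k)\}$ with $1=\phi_0\le\phi_1\le\dots\le\phi_k$, and put $g_j=\phi_j-\phi_{j-1}$. If $F\subseteq\Gamma_f$, there are distinct sites $(x_j,\nu_j)\in\Gamma$ whose depths $D_j$ satisfy $f(D_j)=\phi_j$. Put $\nu_0=1$ and $D_0=0$.

The lower bound on the increments of $V$ gives $|D_j-D_{j-1}|\le2g_j+1$. By (A), $|\nu_j-\nu_{j-1}|\le2g_j+3$. So there are at most $\prod_j(4g_j+7)$ choices of $(\nu_1,\dots,\nu_k)$. For each choice, $\Gamma$ contains the corresponding sites with probability at most $2q^k$.

Fix such a choice and such a $\Gamma$, which fixes the depths. Keep only the index $0$ and the indices $j$ with $g_j>0$. Their depths must increase. The gap ending at $D_j$ must have length at least $g_j$, and the increment of $V$ across it must lie in $(g_j-1,g_j+1)$.

This gap contains a dyadic block of length $2^r\ge g_j/4$ with $r<J$. The variable $\xi$ attached to that block affects no other gap, and enters this increment with coefficient at least $g_j/(8J)$. Choose one such variable for each gap and condition on all the others. The required increments then occur with probability at most $\prod_{g_j>0}16J/g_j$.

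Since $(4g+7)\cdot16J/g\le176J$ for $g\ge1$, the total probability is at most $2(176Jq)^k$. This proves the claim.

Now apply Lemma 3.1 with $w=mN$ and $k=352Jn$, and use (B). ∎

## 4. Single linkage at a fixed sample size

We now ask what a bar guarantees when the samples are not enlarged. For general schemes, Theorem 3.2 shows that the guaranteed length is at most $8$. For schemes of bounded order it is at least logarithmic.

**Theorem 4.1.** *If the scheme has order at most $m$ and $n\ge2m$, then*

$$\gamma_N(n)\ge16^{-mN}\beta_N(n).$$

*Consequently, for fixed $m$, the probability that there is a bar of length $N$ but no compatible family of length $\lfloor(\log N)/(3m)\rfloor$ tends to $0$ as $N\to\infty$, uniformly in the scheme, the data and $n\geq 2m$.*

*Proof.* Assume $\beta=\beta_N(n)>0$. Use the set $\Gamma$ of Section 3.3 with $f(i)=i+1$, and put $\Lambda=\Gamma_f$. The layers of $s_0,\dots,s_{N-1}$ form one of at most $3^N$ sequences. Condition on a crossing with the most likely sequence, an event of probability at least $3^{-N}\beta$. By (A), each site of $\Lambda$ now has at most three possible preimages. So (C) gives

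$$\mathbb P(F\subseteq\Lambda)\le3^N\beta^{-1}(3q)^{|F|}. \tag{3}$$

We apply the second moment method to fresh samples of size $n$. A *placement* of $\Lambda$ assigns distinct positions in the $\nu$th sample to the sites of $\Lambda$ in layer $\nu$, for every $\nu$. Placements exist because $n\ge2m$. A placement *matches* if each assigned position holds the corresponding point. Let $Y_\Lambda$ be $|X|^{|\Lambda|}$ times the fraction of placements that match. Then $\mathbb EY_\Lambda=1$.

Take independent uniform placements of two fixed sets $\Lambda$ and $\Lambda'$. They agree on a given $F\subseteq\Lambda\cap\Lambda'$ with probability at most $(e/n)^{|F|}$, since $n(n-1)\cdots(n-k+1)\ge(n/e)^k$. If they agree exactly on $F$, both match with probability at most $|X|^{|F|-|\Lambda|-|\Lambda'|}$. Hence

$$\mathbb E\,Y_\Lambda Y_{\Lambda'}\le\sum_{F\subseteq\Lambda\cap\Lambda'}(e/q)^{|F|}.$$

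Let $Y$ be the average of $Y_\Lambda$ over the law of $\Lambda$. Then $\mathbb EY=1$. By (3), and because $m\ge2$,

$$\mathbb EY^2\le3^N\beta^{-1}(1+3e)^{mN}\le16^{mN}\beta^{-1}.$$

By (B), $\gamma_N(n)\ge\mathbb P(Y>0)\ge1/\mathbb EY^2$.

For the consequence, put $\ell=\lfloor(\log N)/(3m)\rfloor$ and take $k=\lfloor N/\ell\rfloor$ disjoint blocks of $\ell$ consecutive samples. If $\beta_\ell(n)\le1/2$, then $\beta_N(n)\le2^{-k}$. Otherwise each block independently contains a family of length $\ell$ with probability at least $\frac12N^{-0.93}$, and $kN^{-0.93}\to\infty$. ∎

The logarithm is optimal, and no elaborate construction is needed to see this. Fix $c>0$. Let $X$ have $(nN)^3$ points, whose distances are independently $1$ with probability $c/n$ and $2$ otherwise. Use single linkage at threshold $1$. Probabilities now refer to both $X$ and the samples.

**Theorem 4.2.** *There are constants $a,A>0$, depending on $c$, such that the following hold with probability tending to $1$ as $n\to\infty$ with $n\le N\le e^{an}$.*

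1. *(Bars) If $c>1/3$, there is a bar of length $N$. If $c<1/3$, every bar has length at most $A\log N$.*
2. *(Families) The same statements hold for compatible families, with $1/3$ replaced by $(3-\sqrt5)/2=0.3819\ldots$*

Between the two thresholds, the longest bar is exponentially longer than the longest family.

*Proof.* With probability tending to $1$ all draws are distinct, and we condition on this. Join two occupied sites if their layers differ by at most $1$ and their points are at distance $1$. This gives a random graph with $n$ sites per layer, in which each permitted edge is present independently with probability $c/n$. By Lemma 2.1, a bar covers a range of layers exactly when a path within that range joins its first layer to its last.

Call a path *steady* if it never drops more than one layer below the highest layer it has reached. A compatible family gives a steady path, by concatenating paths in $U_s,U_{s+1},\dots$, and erasing loops preserves steadiness. Conversely, a steady path from layer $1$ to layer $N$ gives a family of length $N$. Take for $x_\nu$ the point just before the first visit to layer $\nu+1$, and for $x_N$ the first point in layer $N$.

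The layer increments of a path form a word in $\{-1,0,1\}$. There are $3^k$ words of length $k$. A steady word is always at its running maximum or one below it, so steady words are counted by powers of

$$\begin{pmatrix}2&1\\1&1\end{pmatrix}.$$

Their number is $\Theta(\theta^k)$, where $\theta=(3+\sqrt5)/2$. The expected number of self-avoiding paths with a given word of length $k$ is at most $nNc^k\le N^2c^k$. This proves both upper bounds, since $1/\theta=(3-\sqrt5)/2$.

Above the thresholds, we choose a set $\mathcal W$ of words of one length $k$, with nonnegative partial sums and a common positive total, such that $c^k|\mathcal W|>1$. For large $k$ the following choices work.

- For bars, take $+1$ followed by any word with nonnegative partial sums and total zero. These are counted by the Motzkin numbers, which grow as $3^{k-o(k)}$.
- For families, take $+1$ followed by any steady word that ends at its maximum, and keep the most common total. There are $\theta^{k-o(k)}$ such words, and their concatenations are steady.

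It suffices to find a path from layer $1$ to layer $N$ that follows a concatenation of words in $\mathcal W$. Add $k$ auxiliary layers at the end; we will stop the path when it first reaches layer $N$. Choose $c'<c$ with $(c')^k|\mathcal W|>1$, and then a small $\eta>0$. Put $r_g=\lceil\eta n(c')^g\rceil$.

We proceed in rounds. A round starts from $r_0$ sites in one layer, which we assign to the empty word. The first round starts in layer $1$. Go through the nonempty prefixes of words in $\mathcal W$ in order of length. To a prefix of length $g$, assign $r_g$ unused sites in the layer it indicates, each adjacent to a site assigned to its parent prefix. The complete words then provide at least $r_0$ sites in a single later layer, from which the next round starts.

Each step examines only edges that have not been examined before, because the children of a prefix lie in different layers. A layer is touched by at most $k+1$ rounds, so only $O(\eta n)$ of its sites are ever used. The number of candidates at a step is thus binomial with mean at least $(1-O(\eta))\,c\,r_{g-1}$. For small $\eta$ and large $n$, this exceeds $r_g$ by a fixed factor greater than $1$.

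By Chernoff's bound, each step fails with probability at most $e^{-2an}$ for some $a>0$. There are $O(N)$ steps, and $N\le e^{an}$. ∎

## 5. Discussion

Bars and compatible families measure different things. They are related as unoriented percolation is to oriented percolation in space and time (see [Gri08]), with the index of the sample playing the role of time. A long bar should therefore not be read as saying that a cluster was followed through the samples at hand. By Theorem 3.1, a bar that appears reliably does say that some cluster can be followed through moderately larger samples, and functoriality alone is enough for this.

The results also give excisiveness a statistical meaning. For fixed $N$, it reduces the necessary enlargement from a power of $n$ to at most a logarithm. Strengthening functoriality from embeddings to $\underline{\mathcal M}^{mon}$ does not have this effect.

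Three questions remain. We have determined $\alpha(N)\log N$ only up to a constant factor. We do not know whether the factor $\log^2N$ for single linkage in Theorem 3.3 can be replaced by a constant, although Theorem 4.2 shows that it cannot be replaced by $1$. Finally, our examples are abstract metric spaces, and it would be useful to know how large the gap can be for data in a fixed Euclidean space.
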